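# POLYNOMIAL FLIP PROCESSES IN CROSS-CLOSED FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ be a symmetric cross-closed family of subsets of an $n$-element set. We prove that any maximal laminar subfamily of $\mathcal S$ can be turned into any other by at most $\binom{n-2}{2}$ flips, each deleting at most two cuts. The number two and the quadratic order are best possible. We deduce that a membership oracle, together with one maximal laminar subfamily, suffices to search $\mathcal S$ and to find a cut of minimum capacity in $\mathcal S$ in deterministic polynomial time. If no three members of $\mathcal S$ partition the ground set, then exchanges of single cuts suffice, the complex of laminar subfamilies is shellable, and $\mathcal S$ has a description of $O(n^2\log n)$ bits.

## 1. INTRODUCTION

Let $V$ be a set of $n\ge2$ elements, and write $\bar X:=V-X$. All our families consist of nonempty proper subsets of $V$. Unless stated otherwise they are *symmetric*, that is, closed under complementation. A pair $\{X,\bar X\}$ is a *cut* with *sides* $X$ and $\bar X$; we name a cut by either side. We denote by $E_V$ the edge-set of the complete graph on $V$, and by $\delta(X)$ the set of edges between $X$ and $\bar X$. We say that $X$ *splits* $Z$ if both $X$ and $\bar X$ meet $Z$.

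Two sets $X,Y$ have four *corners*, which form two *diagonals*, $\{X\cap Y,\ \bar X\cap\bar Y\}$ and $\{X-Y,\ Y-X\}$. The sets *cross* if all four corners are nonempty, and are *laminar* otherwise. A family is *laminar* if no two of its members cross. Following Karzanov [K1], we call a family $\mathcal S$ *cross-closed* if any two crossing members have a diagonal contained in $\mathcal S$. Such a diagonal is called *good*. Cross-closed families are the symmetric "uncrossable" families of network design [WGMV].

An inclusion-maximal laminar subfamily of $\mathcal S$ will be called a *frame*. Here are some cross-closed families (complements are to be added where necessary).

(Ex1): All nonempty proper subsets, or all intervals of a cyclic order. The frames correspond to the trivalent trees with leaf-set $V$, or to the triangulations of an $n$-gon, respectively.

(Ex2): A *lattice* (a collection closed under $\cap$ and $\cup$) of sets containing an element $s$ and avoiding an element $t$. The frames are its maximal chains.

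(Ex3): The sets $X$ with $|X\cap T|$ odd, where $|T|$ is even, and any cross-closed subfamily of these $T$-cuts. The minimum $T$-cuts of a network form such a subfamily. So do the tight cuts of a matching covered graph, whose frames are the tight cut decompositions [L].

(Ex4): The nonempty sets of a collection of subsets of $V-r$ that is closed under taking subsets, where $r\in V$.

A *triangle* is a partition of $V$ into three members of $\mathcal S$. The families in (Ex2) and (Ex3) are triangle-free.

In [K1] the family $\mathcal S$ is given by a *membership oracle*, and an explicitly given weighted subfamily is made laminar by polynomially many uncrossing steps. We ask about the opposite direction. Can one get from a single frame to all of $\mathcal S$ by short sequences of local changes?

A *flip* of a frame $\mathcal L$ consists of the following operations:

(i) we choose $X\in\mathcal S-\mathcal L$ crossing at most two cuts of $\mathcal L$;

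(ii) these cuts are deleted and the cut $X$ is added;

(iii) the resulting laminar family is extended to a frame in an arbitrary way.

The flip is *simple* if only one cut is deleted. A *flip process* is a rule for making the choices in (i). It has to succeed whatever extensions are made in (iii).

Throughout, $\mathcal S$ is a cross-closed family on $V$. Our results are as follows.

**Theorem 1.** *For any frames $\mathcal L,\mathcal L'$ of $\mathcal S$ there is a flip process that turns $\mathcal L$ into $\mathcal L'$ in at most $\binom{n-2}{2}$ flips and never deletes a cut of $\mathcal L\cap\mathcal L'$. If $\mathcal S$ is triangle-free, the process uses only simple flips.*

Simple flips do not suffice in general. The bound is attained for simple flips, and for arbitrary flips it is tight up to a factor of three (Remark 2.3).

For $F\subseteq E_V$ put $\mathcal S/F:=\{X\in\mathcal S:\delta(X)\cap F=\emptyset\}$. This family is again cross-closed. We say that $F$ *covers* $\mathcal S$ if $\mathcal S/F$ is empty.

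**Theorem 2.** *Given a membership oracle for $\mathcal S$, one frame of $\mathcal S$, and $F\subseteq E_V$, the following can be found in deterministic polynomial time:*

(a) *a frame of $\mathcal S/F$, and all inclusion-minimal members of $\mathcal S/F$;*

(b) *for given nonempty $P,Q\subseteq V$, a member $X$ of $\mathcal S/F$ with $P\subseteq X\subseteq V-Q$, or the answer that there is none.*

By (b) and backtracking, $\mathcal S$ can be listed with polynomial delay. The maximality of the given laminar family is essential. Indeed, let $\mathcal S$ consist of the singleton cuts and at most one unknown further cut. Then (b) with $F=\emptyset$ and disjoint pairs $P,Q$ requires $2^{n-4}$ queries in the worst case.

The laminar sets of cuts in $\mathcal S$ form a simplicial complex. It is *shellable* if all frames have the same size and can be numbered $\mathcal L_1,\dots,\mathcal L_N$ with the following property: for any $i<j$ there is $h<j$ such that $\mathcal L_j-\mathcal L_h$ is a single cut, and this cut is not in $\mathcal L_i$.

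**Theorem 3.** *Let $\mathcal S$ be triangle-free.*

(a) *All frames of $\mathcal S$ have the same size, and the complex of laminar subfamilies is shellable.*

(b) *$\mathcal S$ has a description of $O(n^2\log n)$ bits from which membership can be decided in polynomial time. The description can be computed in polynomial time from a membership oracle and one frame.*

No short description exists for general $\mathcal S$, since (Ex4) contains doubly exponentially many families. Nevertheless one can optimize over them.

**Theorem 4.** *Given a membership oracle for $\mathcal S\neq\emptyset$, one frame, and capacities $c:E_V\to\mathbb Z_{\ge0}$, a member attaining $\lambda:=\min\{c(\delta(X)):X\in\mathcal S\}$ can be found in deterministic polynomial time. If $\lambda>0$, then for any fixed $\alpha\ge1$ one can likewise find $n^{O(\alpha)}$ lattices contained in $\mathcal S$ whose union includes every $X\in\mathcal S$ with $c(\delta(X))\le\alpha\lambda$.*

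With the same data, the ellipsoid method [GLS] therefore finds a maximum fractional packing of the cuts of $\mathcal S$ within the capacities $c$ in polynomial time. The process of [K1] then makes its support laminar. We have not tried to keep the degrees of the running times small.

**Remark.** The uncrossing games of [HLST, K2, H] end as soon as some laminar family is reached, and do not concern moves between such families. Flip connectivity is classical for (Ex1) and (Ex2), and for triangulations the diameter is linear [STT]. For tight cuts, the equal size of frames is due to Lovász [L], and our induction on corners resembles his. Shellability is known for (Ex2) [PB] and for complexes of trees, including the complex of all odd subsets [TZ]. Quadratic-size descriptions are known for crossing families [G].

Minimum cut algorithms are known for several classes, by different methods: $T$-cuts [PR], crossing families [GLS], proper families [GGW], and (Ex4) [GS]. For general uncrossable families, the algorithm of [WGMV] assumes an oracle for the minimal members of $\mathcal S/F$. Theorem 2 constructs that oracle. Theorem 4 then follows by combining [WGMV] with two known ideas: Karger's use of tree packings to locate small cuts [Ka], and the conversion of an approximation algorithm into a packing (cf. [PST, CV]). To our knowledge, none of Theorems 1–4 has been published in the generality stated here.

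We shall use four elementary facts. The first two are taken from [K1].

(1.1) *If $X$ and $Y$ cross and $Z$ is laminar to both, then $Z$ is laminar to each of their corners.*

(1.2) *A laminar family has fewer than $2n$ cuts.*

(1.3) *For a laminar $\mathcal K\subseteq\mathcal S$, the family $\mathcal S[\mathcal K]$ of members laminar to all of $\mathcal K$ is cross-closed. Its frames are the frames of $\mathcal S$ that contain $\mathcal K$.*

For $C\in\mathcal S$, let $\mathcal S/C$ consist of the members that do not split $C$. We regard it as a cross-closed family on the set obtained from $V$ by shrinking $C$ to one element. It is triangle-free if $\mathcal S$ is.

(1.4) *If $C$ belongs to a frame $\mathcal L$, then $\mathcal L/C$ is a frame of $\mathcal S/C$. Any flip process in $\mathcal S/C$ can be carried out in $\mathcal S$, and it deletes no cut having a side contained in $C$.*

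Statement (1.3) follows from (1.1). For (1.4), observe that a member of $\mathcal L$ that splits $C$ has a side inside $C$, and that no member of $\mathcal S/C$ crosses a subset of $C$.

## 2. PROOF OF THEOREM 1

We first examine the situation in which uncrossing produces only singletons.

**Lemma 2.1.** *Let $X\in\mathcal S$ cross $k\ge2$ pairwise laminar cuts of $\mathcal S$. Suppose that with each of them $X$ has a good diagonal consisting of two singletons. Then $k=2$ and $\mathcal S$ has a triangle.*

*Proof.* Each of these cuts has a side $Y=\bar X-y+x$, where $x\in X$, $y\in\bar X$ and $\{x\},\{y\}\in\mathcal S$. Let $Y'=\bar X-y'+x'$ be a second one. Since $|Y|=|Y'|$, neither contains the other. Hence $Y\cap Y'=\emptyset$ or $Y\cup Y'=V$, and not both, as the cuts are different.

The first alternative gives $\bar X=\{y,y'\}$ with $y\ne y'$, and $|X|\ge3$. The second gives $X=\{x,x'\}$ and $|\bar X|\ge3$. So the same alternative holds for every pair of our cuts. By passing to complements we may assume it is the first.

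Different cuts then have different elements $y$ in the two-element set $\bar X$, whence $k=2$. Moreover $Y=\{x,y'\}$, so $\{x\},\{y'\},\bar Y$ is a triangle. □

**Lemma 2.2.** *Let $\mathcal L$ be a frame and $X\in\mathcal S$. There is a process of at most $(|X|-1)(|\bar X|-1)$ flips that leads to a frame containing $X$ and deletes no cut of $\mathcal L$ laminar to $X$. If $\mathcal S$ is triangle-free, all its flips are simple.*

*Proof.* Let $\mathcal K$ consist of the cuts of $\mathcal L$ laminar to $X$. They are preserved automatically if we work in $\mathcal S[\mathcal K]$, by (1.3). So it suffices to prove the other assertions, which we do by induction on $n$. We may assume $X\notin\mathcal L$. Then $X$ crosses a cut of $\mathcal L$, and $|X|,|\bar X|\ge2$.

*Case 1.* With every cut of $\mathcal L$ that it crosses, $X$ has a good diagonal of singletons. By Lemma 2.1 one flip inserts $X$, and this flip is simple if $\mathcal S$ is triangle-free.

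*Case 2.* Some cut of $\mathcal L$ crossing $X$ gives a good diagonal whose sets are not both singletons. Choose its side $Y$ so that this diagonal consists of $C:=X\cap Y$ and $D:=\bar X\cap\bar Y$. Put
$$a:=|C|,\qquad b:=|X-Y|,\qquad c:=|Y-X|,\qquad d:=|D|.$$
We apply (1.4) and the induction hypothesis three times.

First insert $C$, working in $\mathcal S/\bar Y$. The ground set has $a+c+1<n$ elements, and at most $(a-1)c$ flips are needed. The cut $Y$ is kept.

Next insert $D$, working in $\mathcal S/Y$. This takes at most $(d-1)b$ flips and keeps $C$.

Finally shrink both $C$ and $D$, and insert $X$. The ground set has $b+c+2<n$ elements, because $a+d\ge3$. The sides of $X$ now have $b+1$ and $c+1$ elements, so at most $bc$ flips are needed.

The total is at most
$$(a-1)c+(d-1)b+bc\le(a+b-1)(c+d-1)=(|X|-1)(|\bar X|-1).\qquad □$$

We now prove Theorem 1. The common cuts are preserved by working in $\mathcal S[\mathcal L\cap\mathcal L']$. For the bound we use induction on $n$. If $\mathcal L\ne\mathcal L'$, take $X\in\mathcal L'-\mathcal L$ and put $p:=|X|$, $q:=|\bar X|$. Then $p,q\ge2$. Insert $X$ by Lemma 2.2. Next make the current frame agree with $\mathcal L'$ in $\mathcal S/\bar X$, and then in $\mathcal S/X$. By (1.4), the last stage does not undo the previous one. The number of flips is at most
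$$(p-1)(q-1)+\binom{p-1}{2}+\binom{q-1}{2}=\binom{n-2}{2}.\qquad □$$

**Remark 2.3.** Let $V=\{1,2,3,4,r\}$, and let the cuts of $\mathcal S$ be $1,2,3,4,12,23,34,41$. This is an instance of (Ex4). It has two frames, one containing $12,34$ and the other containing $23,41$, and neither admits a simple flip. If $41$ is omitted, the two frames have different sizes.

Next let $\mathcal S$ consist of all cuts separating $s$ from $t$. Its frames correspond to the linear orders of $V-\{s,t\}$. A simple flip transposes two neighbours, and an arbitrary flip permutes at most three consecutive elements. So reversing an order takes at least $\binom{n-2}{2}$ simple flips, and at least $\frac13\binom{n-2}{2}$ arbitrary flips.

## 3. PROOF OF THEOREM 2

The oracle alone cannot extend an arbitrary laminar family to a frame in polynomial time. It can do so for the families that arise in a flip.

**Lemma 3.1.** *Given a membership oracle, a frame $\mathcal L$ and $X\in\mathcal S$, one can find in polynomial time a frame containing $X$ and all cuts of $\mathcal L$ laminar to $X$.*

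*Proof.* We run the process of Lemma 2.2. Its choices require only membership tests for corners. The recursion has depth at most $n$, and each call either returns at once or causes a flip. So there are $O(n^3)$ calls.

It remains to perform operation (iii). Let $Y,Y'$ be the cuts deleted from the current frame $\mathcal M$ (possibly $Y=Y'$). It suffices to list the members of $\mathcal S$ that cross no cut of $\mathcal M$ except $Y,Y'$, since we can then extend greedily.

Suppose $Z\in\mathcal S$ crosses a cut $U\in\mathcal M$. For a suitable side $U$ we have $Z=C\cup(\bar U-D)$, where $\{C,D\}$ is a good diagonal. The sets $C,D$ are laminar to $U$ and, by (1.1), to every cut of $\mathcal M$ laminar to $Z$.

Thus a member crossing only $Y'$ is determined by a side of $Y'$ and two members of $\mathcal M$. This gives $O(n^2)$ candidates, among which we include $\mathcal M$ itself. A member crossing only $Y$, or only $Y$ and $Y'$, is determined by a side of $Y$ and two of these candidates. So $O(n^4)$ queries suffice. □

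**Lemma 3.2.** *Given a membership oracle, a frame $\mathcal L$ of $\mathcal S$ and an edge $uv$, one can find a frame of $\mathcal S/\{uv\}$ in polynomial time.*

*Proof.* Let $\mathcal L_0$ consist of the cuts of $\mathcal L$ that do not separate $u$ and $v$. Call $X\subseteq V-\{u,v\}$ *new* if $X\in\mathcal S-\mathcal L$ and $X$ is laminar to all of $\mathcal L_0$. If there is no new set, $\mathcal L_0$ is the required frame. Inserting a new set by Lemma 3.1 enlarges $\mathcal L_0$, and by (1.2) this happens fewer than $2n$ times. So we only have to find a new set when one exists.

The remaining cuts of $\mathcal L$, represented by their sides containing $u$, form a chain $Y_1\subset\dots\subset Y_k$. Put $Y_0:=\emptyset$ and $Y_{k+1}:=V$, and call the sets $Y_{i+1}-Y_i$ *layers*. A subset of $V-\{u,v\}$ crosses $Y_i$ exactly when it meets both $Y_i$ and $\bar Y_i$. In particular, each cut of $\mathcal L_0$ has a side lying in a single layer.

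**Claim 1.** *If there is a new set, then some new set meets at most three layers.*

*Proof.* Suppose a new set $X$ meets at least four layers. Choose $Y_i$ so that at least two of them lie on each side. One of $X\cap Y_i$ and $X-Y_i$ is in $\mathcal S$. This set is laminar to $\mathcal L_0$ by (1.1). It meets at least two layers, so it is not in $\mathcal L$. It is therefore a new set meeting fewer layers than $X$. □

**Claim 2.** *If a new set $X$ splits a layer $B$, then $X\cap B=Z\cap B$ for some $Z\in\mathcal L_0$.*

*Proof.* Let $B=Y_{i+1}-Y_i$. Start with $Z:=X$, and consider in turn the disjoint sets $U=Y_i$ and $U=\bar Y_{i+1}$. If $Z$ splits $U$, then it crosses $U$, since it also splits $B\subseteq\bar U$. In that case one of $Z\cup U$ and $Z-U$ is in $\mathcal S$, and we replace $Z$ by it. This preserves $Z\cap B$, and by (1.1) it keeps $Z$ laminar to $\mathcal L_0$.

The final $Z$ splits neither $Y_i$ nor $\bar Y_{i+1}$, so it crosses no $Y_j$. By maximality $Z\in\mathcal L$. Since $Z$ splits a layer, $Z\in\mathcal L_0$. □

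Each member of $\mathcal L_0$ splits at most one layer. Hence the intersection of a new set with a layer belongs to a known list of $O(n)$ sets. By Claim 1 it is enough to test the $O(n^3)$ unions of at most three sets from this list. □

Applying Lemma 3.2 to the edges of $F$ one after another, we obtain a frame of $\mathcal S/F$. A minimal member $C$ of a cross-closed family crosses no member, since each diagonal would contain a proper subset of $C$. So the minimal members of $\mathcal S/F$ are the minimal members of any of its frames. This proves (a).

For (b) we may assume $P\cap Q=\emptyset$. Add to $F$ all edges inside $P$ and all edges inside $Q$, and find a frame $\mathcal M$ of the resulting family $\mathcal S'$. Fix $p\in P$ and $q\in Q$. It suffices to show that if some $X\in\mathcal S'$ separates $p$ and $q$, then so does a member of $\mathcal M$. We use a standard argument (cf. [J]).

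Suppose no member of $\mathcal M$ does, and choose such an $X$ crossing as few cuts of $\mathcal M$ as possible. It crosses some $Y\in\mathcal M$. As $p$ and $q$ lie on the same side of $Y$, each diagonal has a corner separating them. The corner from a good diagonal is in $\mathcal S'$, and by (1.1) it crosses fewer cuts of $\mathcal M$ than $X$ does. This contradiction completes the proof of Theorem 2. □

## 4. PROOF OF THEOREM 3

In this section $\mathcal S$ is triangle-free. A simple flip cannot decrease the size of a frame. By Theorem 1 any frame can be reached from any other by simple flips, so all frames have the same size.

We may assume that $n\ge3$ and $\mathcal S\ne\emptyset$. Choose an inclusion-minimal $Y$ among the members with at least two elements, and put $T:=\{y\in Y:\{y\}\in\mathcal S\}$. Then

(1) $Y-y\notin\mathcal S$ for each $y\in T$,

since otherwise $\{y\},Y-y,\bar Y$ is a triangle. For $y\in T$, call a member $X$ with $X\cap Y=\{y\}$ a *$y$-leg*. We have:

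(2) every member that splits $Y$ has a side which is a leg.

Indeed, such a member has a side, or a corner in a good diagonal with $Y$, that is properly contained in $Y$. This set is a singleton by the choice of $Y$.

In a laminar family the $y$-legs for a fixed $y$ form a chain. Legs for different elements $y,y'$ are disjoint, for otherwise their union would be $V$, and $Y=\{y,y'\}$ would contradict (1).

A *signature* is a tuple $\sigma=(X_y:y\in T)$ of pairwise disjoint sets in which $X_y$ is a $y$-leg. Put $W_\sigma:=Y\cup\bigcup_{y\in T}X_y$. The signature *of a frame* consists of its largest $y$-legs, $y\in T$. These exist because every frame contains $\{y\}$.

**Lemma 4.1.** *Let $\sigma=(X_y)$ be a signature.*

(i) *$W_\sigma\in\mathcal S$, and every set laminar to $Y$ and to all $X_y$ is laminar to $W_\sigma$.*

(ii) *A frame has signature $\sigma$ if and only if it contains $W_\sigma$ and all $X_y$.*

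*Proof.* (i) Start with $W:=Y$ and add the legs $X_y\ne\{y\}$ one at a time. At each step $W\in\mathcal S$ and $W\cap X_y=\{y\}$. The set $X_y-W=X_y-y$ is not in $\mathcal S$, as it would form a triangle with $\{y\}$ and $\bar X_y$. In particular it differs from $\bar W$, so $W$ and $X_y$ cross. The diagonal of differences is not good, whence $W\cup X_y\in\mathcal S$. The second assertion follows from (1.1).

(ii) Let $\mathcal L$ have signature $\sigma$. A cut of $\mathcal L$ that crosses $Y$ has, by (2), a side inside some $X_y\subseteq W_\sigma$. The other cuts of $\mathcal L$ are laminar to $W_\sigma$ by (i). Hence $W_\sigma\in\mathcal L$.

Conversely, suppose a frame contains $W_\sigma$, all $X_y$, and a $y$-leg $X'$ properly containing $X_y$. As $X'$ is disjoint from the other legs of $\sigma$, we have $X'\cap W_\sigma=X_y$. Laminarity forces $X'=X_y\cup\bar W_\sigma$. Then $X_y,\bar W_\sigma,\bar X'$ is a triangle, which is impossible. □

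*Proof of shellability.* We use induction on $n+|\mathcal S|$. If no member crosses $Y$, then the frames of $\mathcal S$ are those of $\mathcal S/Y$ with the cuts $\{y\}$, $y\in T$, added, and we are done. So suppose that some member crosses $Y$.

Divide the frames into classes by signature. By Lemma 4.1 and (1.3), the class of $\sigma$ consists of all frames of $\mathcal S[\mathcal K_\sigma]$, where $\mathcal K_\sigma$ is formed by the cuts $W_\sigma$ and $X_y$. This is a proper subfamily of $\mathcal S$: either $W_\sigma=Y$, or some $X_y\neq\{y\}$, and such a leg crosses $Y$ by (1). So each class has a shelling order by induction. List the classes by nondecreasing $|W_\sigma|$, each in its own shelling order.

It remains to check the shelling condition for a frame $\mathcal L$ with signature $\sigma=(X_y)$ and a frame $\mathcal L'$ from an earlier class, with signature $\sigma'=(X'_y)$. Since $\sigma'\ne\sigma$ and $|W_{\sigma'}|\le|W_\sigma|$, there is $y$ with $X_y\not\subseteq X'_y$. Then $X_y\notin\mathcal L'$ and $X_y\ne\{y\}$.

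Let $\tau$ be obtained from $\sigma$ by replacing $X_y$ with the second largest $y$-leg of $\mathcal L$. The set $W_\tau$ crosses $X_y$. It contains every other leg in $\mathcal L$, and by Lemma 4.1(i) it is laminar to the cuts of $\mathcal L$ that do not cross $Y$. So exchanging the cut $X_y$ for $W_\tau$ gives a laminar family of the same size, hence a frame. Its signature is $\tau$ by Lemma 4.1(ii), and it precedes $\mathcal L$ because $|W_\tau|<|W_\sigma|$. The only cut of $\mathcal L$ that it lacks is $X_y$, which is not in $\mathcal L'$. This proves (a). □

For (b), consider for $y\in T$ the (non-symmetric) collection
$$\mathcal D_y:=\{D\subseteq\bar Y: D\cup(Y-y)\in\mathcal S\}.$$
The sets $D\cup(Y-y)$ with $D\in\mathcal D_y$ are exactly the complements of the $y$-legs.

**Lemma 4.2.** *A set $D\subseteq\bar Y$ is in $\mathcal D_y$ if and only if $D\in\mathcal S$ and $D$ contains a minimal set of $\mathcal D_y$. The minimal sets of $\mathcal D_y$ are pairwise disjoint.*

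*Proof.* Put $R:=Y-y$. A set $D\in\mathcal D_y$ is the complement of $Y\cup X$ for a $y$-leg $X$. So $D\in\mathcal S$, by Lemma 4.1(i) with all other legs taken to be singletons. Conversely, let $D\subseteq\bar Y$ be a member properly containing some $D_0\in\mathcal D_y$. Then $D_0\cup R$ crosses $D$, and their difference $R$ is not in $\mathcal S$ by (1). Hence their union $D\cup R$ is in $\mathcal S$.

Now suppose two distinct minimal sets $D,D'$ intersect. The members $D\cup R$ and $D'$ cross. By minimality $(D-D')\cup R\notin\mathcal S$, so $D\cap D'\in\mathc S$. The members $D\cup R$ and $D'\cup R$ also cross. By minimality $(D\cap D')\cup R\notin\mathcal S$, so $D-D'\in\mathcal S$. Then $D\cap D',\ D-D',\ \bar D$ is a triangle, which is impossible. □

We describe $\mathcal S$ by $Y$, $T$, the minimal sets of each $\mathcal D_y$, and, recursively, a description of $\mathcal S/Y$. By disjointness, one level takes $O(|Y|\,n\log n)$ bits. The ground set loses $|Y|-1\ge|Y|/2$ elements at each level, so the total is $O(n^2\log n)$.

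A set that does not split $Y$ is tested in $\mathcal S/Y$. A set that splits $Y$ is a member exactly when one of its sides is $D\cup(Y-y)$ with $y\in T$ and $D\in\mathcal D_y$, by (2). At most one choice of the side and of $y$ has the right intersection with $Y$, since $|T|\le1$ when $|Y|=2$. So Lemma 4.2 reduces the test to a single test in $\mathcal S/Y$.

To compute the description from a frame $\mathcal L$, take $Y$ minimal among the members of $\mathcal L$ with at least two elements. Any member of $\mathcal S$ inside $Y$ is laminar to all of $\mathcal L$ and so lies in $\mathcal L$. Thus $Y$ has the required minimality. The minimal sets of $\mathcal D_y$ are found one at a time by Theorem 2(b). We take $P=Y-y$, let $Q$ consist of $y$ and the sets already found, and then enlarge $Q$ greedily. The recursion continues with the frame $\mathcal L/Y$. This completes the proof of Theorem 3. □

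## 5. PROOF OF THEOREM 4

We use the following result of Williamson, Goemans, Mihail and Vazirani [WGMV].

(3) *Suppose the minimal members of $\mathcal S/F$ can be found in polynomial time for every $F$. Let $E$ be a multiset of edges covering $\mathcal S$, with lengths $\ell\ge0$. Then one can find in polynomial time a cover $F\subseteq E$ such that $\ell(F)\le2\sum_{e\in E}\ell(e)x(e)$ for every $x:E\to\mathbb R_{\ge0}$ satisfying $x(\delta(X))\ge1$ for all $X\in\mathcal S$.*

Theorem 2(a) supplies the hypothesis. Put $m:=|E_V|$, and let $\gamma$ be the largest capacity for which the edges with $c(e)\ge\gamma$ cover $\mathcal S$. The edges with $c(e)>\gamma$ do not cover $\mathcal S$, so $\gamma\le\lambda\le m\gamma$. If $\gamma=0$, Theorem 2 finds a member of capacity zero. Assume that $\gamma>0$.

**Lemma 5.1.** *One can find in polynomial time covers $F_1,\dots,F_N$, where $N=3m^3$, with the following property. For any $\alpha\ge1$ and any $X\in\mathcal S$ with $c(\delta(X))\le\alpha\lambda$, there is $i$ such that $|F_i\cap\delta(X)|\le8\alpha$.*

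*Proof.* Put $\mu:=2m\lambda/\gamma$, so that $2m\le\mu\le2m^2$. This number is used only in the analysis. Let $E$ contain $\min\{\lfloor2mc(e)/\gamma\rfloor,\ m^2\}$ copies of each edge $e$. Then $|E|\le m^3$. Every cut of $\mathcal S$ contains at least $\min\{\mu-m,m^2\}\ge\mu/2$ copies, so $x\equiv2/\mu$ is admissible in (3).

Start with unit lengths. For $i=1,\dots,N$, find $F_i$ by (3) and double the lengths of the copies in $F_i$. Each round multiplies the total length by at most $1+4/\mu$. So a copy that is used $k$ times satisfies $2^k\le m^3(1+4/\mu)^N$, whence
$$k\le3m+6N/\mu\le8N/\mu.$$
A cut of capacity at most $\alpha\lambda$ contains at most $\alpha\mu$ copies. Therefore $\sum_i|F_i\cap\delta(X)|\le8\alpha N$. □

Choose an index $i$, a nonempty $J\subseteq F_i$ with $|J|\le8\alpha$, and an orientation of $J$. Let $P$ be the set of tails and $Q$ the set of heads, and put
$$\Lambda:=\{X\in\mathcal S/(F_i-J):\ P\subseteq X\subseteq V-Q\}.$$
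There are $n^{O(\alpha)}$ such choices. By Lemma 5.1, the resulting collections include every member of capacity at most $\alpha\lambda$.

Each $\Lambda$ is a lattice. Indeed, two incomparable sets $X,X'\in\Lambda$ cross, and no edge of $F_i$ lies in $\delta(X-X')$. Since $F_i$ is a cover, $X-X'\notin\mathcal S$. Hence $X\cap X'$ and $X\cup X'$ are in $\mathcal S$, and so in $\Lambda$.

By Theorem 2(b) we can discard the empty collections $\Lambda$. For each of the others we can find all pairs $(v,w)$ such that every set of $\Lambda$ containing $v$ also contains $w$. Then $\Lambda$ consists precisely of the sets between $P$ and $V-Q$ that obey these implications. Give each pair $(v,w)$ an arc of infinite capacity. One maximum flow computation from $P$ to $Q$ now finds a member of $\Lambda$ of least capacity. Taking $\alpha=1$ and the best result over all $\Lambda$, we obtain a minimum cut of $\mathcal S$. This completes the proof of Theorem 4. □

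## REFERENCES

[CV] R. Carr and S. Vempala, Randomized metarounding, *Random Structures and Algorithms* 20 (2002) 343–352.

[G] H.N. Gabow, Centroids, representations, and submodular flows, *J. Algorithms* 18 (1995) 586–628.

[GGW] H.N. Gabow, M.X. Goemans and D.P. Williamson, An efficient approximation algorithm for the survivable network design problem, *Math. Programming* 82 (1998) 13–40.

[GLS] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[GS] M.X. Goemans and J.A. Soto, Symmetric submodular function minimization under hereditary family constraints, arXiv:1007.2140.

[H] H. Hirai, On uncrossing games for skew-supermodular functions, arXiv:1509.08575.

[HLST] C.A.J. Hurkens, L. Lovász, A. Schrijver and É. Tardos, How to tidy up your set-system?, in: *Combinatorics* (Eger, 1987) (North-Holland, Amsterdam, 1988) 309–314.

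[J] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica* 21 (2001) 39–60.

[Ka] D.R. Karger, Minimum cuts in near-linear time, *J. ACM* 47 (2000) 46–76.

[K1] A.V. Karzanov, Polynomial uncrossing processes, Report No. 90647-OR (Forschungsinstitut für Diskrete Mathematik, Bonn, 1990).

[K2] A.V. Karzanov, How to tidy up a symmetric set-system by use of uncrossing operations, *Theoret. Comput. Sci.* 157 (1996) 215–225.

[L] L. Lovász, Matching structure and the matching lattice, *J. Combin. Theory Ser. B* 43 (1987) 187–222.

[PB] J.S. Provan and L.J. Billera, Decompositions of simplicial complexes related to diameters of convex polyhedra, *Math. Oper. Res.* 5 (1980) 576–594.

[PR] M.W. Padberg and M.R. Rao, Odd minimum cut-sets and $b$-matchings, *Math. Oper. Res.* 7 (1982) 67–80.

[PST] S.A. Plotkin, D.B. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Math. Oper. Res.* 20 (1995) 257–301.

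[STT] D.D. Sleator, R.E. Tarjan and W.P. Thurston, Rotation distance, triangulations, and hyperbolic geometry, *J. Amer. Math. Soc.* 1 (1988) 647–681.

[TZ] H. Trappmann and G.M. Ziegler, Shellability of complexes of trees, *J. Combin. Theory Ser. A* 82 (1998) 168–178.

[WGMV] D.P. Williamson, M.X. Goemans, M. Mihail and V.V. Vazirani, A primal-dual approximation algorithm for generalized Steiner network problems, *Combinatorica* 15 (1995) 435–454.
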